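# ON THE SHAPE OF NEIGHBORHOODS IN AGGREGATE DIMENSION REDUCTION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Aggregate dimension reduction applies sliced inverse regression (SIR) within small neighborhoods and pools the resulting directions. We show that its bias is governed by the shape of the neighborhoods. Suppose the predictor has a continuous positive density on a convex open subset of $\mathbb R^p$, and the central subspace has dimension $d<p$. Then $d$ arbitrarily small, nearly spherical neighborhoods, adapted to that subspace, give local SIR vectors that form an exact basis of it. We also determine the best order of bias for convex neighborhoods that depend on the predictor distribution alone. If the density is positive and Lipschitz and the conditional distribution has $s\ge2$ bounded derivatives, a convex subset of the ball of radius $r$ gives a vector within $O(r^s)$ of the central subspace. Where the density has a nonzero gradient, no convex neighborhood of that size and of bounded eccentricity does uniformly better. Balls give only the order $r^2$ in general, which disproves a third-order bound stated by Wang, Yin, Li and Tang (2020).

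**Key words and phrases:** Central subspace, convex body, linearity condition, sliced inverse regression, spherical design.

## 1. Introduction

Consider the regression of a real response $Y$ on a predictor $X\in\mathbb R^p$, $p\ge2$. For a subspace $\mathcal T$, let $P_{\mathcal T}$ be the orthogonal projection onto $\mathcal T$, and let $Q_{\mathcal T}=I-P_{\mathcal T}$. Sufficient dimension reduction seeks the *central subspace* $\mathcal S$, the smallest subspace such that $Y$ is independent of $X$ given $P_{\mathcal S}X$ (Cook (1998)). We assume that it exists and write $d$ for its dimension.

Sliced inverse regression (SIR; Li (1991)) produces vectors in $\mathcal S$ under the *linearity condition*, which requires $E(X|P_{\mathcal S}X)$ to be affine. Imposing this for every subspace forces $X$ to be elliptical (Eaton (1986)). Even then, SIR can miss directions.

Many remedies have been proposed. Brillinger (1991) and Cook and Nachtsheim (1994) resampled or reweighted the predictors to bring them closer to ellipticity. Li and Dong (2009) and Ma and Zhu (2012) modeled or estimated $E(X|P_{\mathcal S}X)$. Hristache et al. (2001), Xia et al. (2002), Xia (2007) and Kokot et al. (2026) estimated gradients with windows adapted to a current estimate. Yuan et al. (2023) used smoothed gradients under a known design. In nonparametric smoothing, bias can be lowered by adapting the shape of a kernel (Terrell and Scott (1992)), by fitting local polynomials (Fan and Gijbels (1996)), or by sharpening the data (Chang and Braun (2026)).

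Another line of work keeps the simplicity of SIR and applies it locally; see Li, Cook and Nachtsheim (2004) and Wu, Liang and Mukherjee (2010). The closest work to ours is that of Wang, Yin, Li and Tang (2020), hereafter WYLT. Their Theorem 1, the finite aggregation principle, says that finitely many local central subspaces span $\mathcal S$. Local SIR approximates these subspaces, and their Theorems 2 and 3 state errors of order $r$ for a neighborhood of diameter $r$, and of order $r^3$ for a ball.

We strengthen both parts of this theory. The statistic remains ordinary, unweighted SIR, and only the neighborhood changes.

First, aggregation can be made exact. For a continuous positive density on a convex open set and $d<p$, the local SIR vectors of $d$ small neighborhoods form a basis of $\mathcal S$, with no smoothness assumption on the regression. These neighborhoods depend on $\mathcal S$. However, if the regression is continuously differentiable and its gradients at the chosen centers span $\mathcal S$, an iteration at a fixed small radius converges to $\mathcal S$ geometrically.

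Second, we find the optimal bias of convex neighborhoods of bounded eccentricity chosen without reference to the response. With $s$ bounded derivatives, it is of order $r^s$ at every point where the density is positive and has a nonzero gradient. We also show that the $r^3$ bound for balls is false. Our neighborhoods restore that order, for the distance to $\mathcal S$, under the smoothness assumed by WYLT, and improve on it whenever $s\ge4$.

Section 2 treats exact aggregation, and Section 3 treats the order of the bias. Section 4 shows that the shape can be learned from a sample, and Section 5 concludes. All proofs are in the Appendix.

## 2. Principle of Exact Aggregation

Let $f$ be the density of $X$ and $\Omega=\{f>0\}$. Write $B(a,r)$ for an open ball, $B=B(0,1)$, and $\|G\|$ for the diameter of a set $G$. For a bounded open $G$ of positive probability, let $(X_G,Y_G)$ have the law of $(X,Y)$ given $X\in G$. Let $\mu_G$ and $\Sigma_G$ be the mean and variance of $X_G$. For a bounded function $m$, put
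$$b_G(m)=\Sigma_G^{-1}\operatorname{Cov}\{X_G,m(X_G)\}.$$

Let $F_y(x)=P(Y\le y|X=x)$. When they exist, let $h_y(x)$ be the conditional density of $Y$ at $y$, and let $g_G$ be the density of $Y_G$. By Bayes' rule,
$$b_G(F_y)=P(Y_G\le y)\,\Sigma_G^{-1}\{E(X_G|Y_G\le y)-\mu_G\},$$
$$b_G(h_y)=g_G(y)\,\Sigma_G^{-1}\{E(X_G|Y_G=y)-\mu_G\}.$$
Up to scalar factors, these are the two-slice and pointwise vectors of WYLT. We call them *local SIR vectors*, and call $|Q_{\mathcal S}b_G|$ the *bias*. If $h_y$ is continuous and positive at $a$, the factor $g_G(y)$ does not affect orders of magnitude as $G$ shrinks to $a$.

We say that $m$ is a *ridge function over* $\mathcal T$ if $m(x)$ depends only on $P_{\mathcal T}x$. We use versions of $F_y$ and $h_y$ that are ridge functions over $\mathcal S$.

A ball can be made to satisfy the linearity condition for a given subspace by slightly moving and resizing its cross-sections.

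**Proposition 1.** *Suppose $f$ is continuous on $B(a,2r)$, $f(a)>0$, and*
$$\epsilon=\sup_{B(a,2r)}|f/f(a)-1|\le1/8.$$
*For every subspace $\mathcal T\ne\mathbb R^p$, there is an open set $G=G(a,r,\mathcal T)$, determined by $f,a,r$ and $\mathcal T$, with the following properties.*

1. *$B(a,(1-4\epsilon)r)\subseteq G\subseteq B(a,(1+4\epsilon)r)$.*
2. *$E(Q_{\mathcal T}X_G|P_{\mathcal T}X_G)=Q_{\mathcal T}a$.*
3. *$P_{\mathcal T}X_G$ is distributed as the projection of a uniform point of $B(a,r)$.*

When $\mathcal T=\mathcal S$, the second property removes the bias. The third makes $b_G(F_y)$ the gradient of a smoothed version of $F_y$, so that no direction is missed.

**Theorem 1.** *Suppose $\Omega$ is open and convex, $f$ is continuous on $\Omega$, and $1\le d<p$. For every $r_0>0$, there are $d$ sets $G_i=G(a_i,r_i,\mathcal S)\subseteq\Omega$ with $\|G_i\|<r_0$, and thresholds $y_1,\dots,y_d$, such that*
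$$b_{G_1}(F_{y_1}),\ \dots,\ b_{G_d}(F_{y_d})$$
*is a basis of $\mathcal S$. The linearity condition holds exactly on each $G_i$.*

Thus each local central subspace in the finite aggregation principle can be replaced by one two-slice SIR vector. Some condition on $\Omega$ is needed once the neighborhoods must be small. For example, if $\Omega=\{|x_1|>1\}$ and $Y$ depends on $X$ only through the sign of $X_1$, no set of diameter below two shows any dependence.

The dependence of $G_i$ on $\mathcal S$ can be resolved by iteration, in the spirit of Hristache et al. (2001). Fix centers $a_1,\dots,a_M$, and let $m_i$ be $F_{y_i}$ or $h_{y_i}$. Start from $\mathcal T_0=\{0\}$, and let $\mathcal T_{j+1}$ be spanned by the first $d$ eigenvectors of
$$\sum_{i=1}^M b_ib_i^T,\qquad b_i=b_{G(a_i,r,\mathcal T_j)}(m_i).$$

**Theorem 2.** *Let $1\le d<p$. Suppose that near each $a_i$, $f$ is continuous and positive and $m_i$ is continuously differentiable. Suppose also that the vectors $\nabla m_i(a_i)$ span $\mathcal S$. Then there is a function $\eta(r)$, tending to zero as $r\to0$, such that for all small $r$,*
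$$\|P_{\mathcal T_j}-P_{\mathcal S}\|\le\eta(r)^j,\qquad j=1,2,\dots.$$
*If $f$ and $\nabla m_i$ are Lipschitz near each $a_i$, then $\eta(r)=O(r^2)$.*

Here and below, matrix norms are operator norms. In the Lipschitz case, two steps give an error of order $r^4$, and the error vanishes as $j\to\infty$ with $r$ fixed.

## 3. Bias-reducing Effect of Shape

We now consider neighborhoods chosen without any information about the response. We begin with shapes fixed in advance. Let $e_1,\dots,e_p$ be the coordinate vectors, and consider the model
$$h_y(x)=1+(2y-1)(x_1+x_1^2),\qquad 0<y<1,\quad x\in(-1/2,1/2)^p,\tag{3.1}$$
for which $\mathcal S=\operatorname{span}(e_1)$.

**Proposition 2.** *Assume (3.1), and let $y\ne1/2$.*

1. *Let $f(x)=1+x_2$ on the cube. Let $G$ be an ellipsoid in the cube with center $a$, and let $V$ be the variance of the uniform law on $G$. Then, as $\|G\|\to0$,*
$$Q_{\mathcal S}b_G(h_y)=-\frac{2(2y-1)V_{11}}{(p+4)(1+a_2)}\{1+O(\|G\|^2)\}\,e_2.$$
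2. *For every nonempty bounded open set $K$, there is a density, positive and polynomial on a cube about the origin, such that $\liminf_{r\to0}r^{-4}|Q_{\mathcal S}b_{rK}(h_y)|>0$.*

For a ball, $V_{11}=r^2/(p+2)$. The example in part 1 meets the hypotheses of Theorem 3 of WYLT, and the space $\operatorname{span}(\mathbf H_G)$ onto which they project equals $\mathcal S$. The left side of their equation (3.2) is therefore of exact order $r^2$, so that theorem does not hold. The cause is the skewness that the slope of $f$ induces in $X_G$.

By part 2, no fixed shape can guarantee an order beyond four. We therefore let the shape depend on $f$. Let $\bar f>0$ be the average of $f$ over $B(a,r)$, and define
$$\omega(a,r)=\frac1{|B(a,r)|}\int_{B(a,r)}|f/\bar f-1|.$$
Let $[m]_s$ be the largest Lipschitz constant, on $B(a,r)$, of the partial derivatives of $m$ of order $s-1$. It is finite if $m$ has bounded derivatives of order $s$.

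**Theorem 3.** *For every integer $s\ge2$, there are positive constants $\epsilon_0$ and $C$, depending only on $p$ and $s$, with the following property. Let $f$ be any density, and suppose $\omega(a,r)\le\epsilon$, where $0<\epsilon\le\epsilon_0$. Then there is an open convex set $G$, depending only on $f,a,r,s$ and $\epsilon$, such that*
$$B\big(a,(1-C\epsilon^{2/(s+2)})r\big)\subseteq G\subseteq B(a,r)$$
*and, for every subspace $\mathcal T$ and every ridge function $m$ over $\mathcal T$ with $[m]_s<\infty$,*
$$|Q_{\mathcal T}b_G(m)|\le C\,[m]_s\,\epsilon\,r^{s-1}.\tag{3.2}$$
*Moreover, $|b_G(m)-\nabla m(a)|\le C\sup_{B(a,r)}|\nabla m-\nabla m(a)|$.*

The set $G$ is obtained by shaving many thin caps off the ball. Their profiles are tuned so that the moments of $X_G-a$ up to order $s$ are those of a spherical law. As $\epsilon\to0$, a vanishing fraction of the ball is discarded.

**Corollary 1.** *Let $m$ be $F_y$ or $h_y$, with $[m]_s<\infty$ near $a$. As $r\to0$, the neighborhoods of Theorem 3 can be chosen so that the bias is*

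1. *$o(r^{s-1})$, if $a\in\Omega$ is a Lebesgue point of $f$, as almost every point of $\Omega$ is;*
2. *$O(r^{s-1+\alpha})$, if $f(a)>0$ and $f(x)-f(a)=O(|x-a|^\alpha)$ for some $0<\alpha\le1$.*

*If these conditions hold for finitely many pairs $(a_i,m_i)$ whose gradients $\nabla m_i(a_i)$ span $\mathcal S$, then the span of the first $d$ eigenvectors of $\sum_i b_{G_i}(m_i)b_{G_i}(m_i)^T$ approaches $\mathcal S$ at the same rate.*

A Lipschitz density thus gives bias $O(r^s)$. The next theorem shows that this order is the best possible.

**Theorem 4.** *Let $s\ge2$ and $0<\kappa<1$. Suppose $f$ is differentiable at $a$, with $f(a)>0$ and $\nabla f(a)\ne0$. There is $c>0$ such that the following holds for all small $r$. For every open convex $G\subseteq B(a,r)$ containing a ball of radius $\kappa r$, there is a model*
$$h_y(x)=1+(2y-1)\psi(\beta^Tx),\qquad 0<y<1,\quad|\beta|=1,$$
*with $|\psi^{(j)}|\le1/2$ for $0\le j\le s$, in which*
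$$|b_G(h_y)|\ge c|2y-1|\quad\text{and}\quad|Q_{\mathcal S}b_G(h_y)|\ge c|2y-1|\,r^s.$$

We measure bias as the distance to $\mathcal S$, which is what matters for aggregation. WYLT use the distance to $\operatorname{span}(\mathbf H_G)$, the possibly smaller space spanned by the gradients $\nabla h_y(\mu_G)$. For that target, no neighborhood with $\|\Sigma_G\|$ of order $r^2$ can uniformly improve on $r^2$. To see this, let $u,v$ be orthonormal eigenvectors of $\Sigma_G$, with $v$ leading, and put
$$m(x)=u^T(x-\mu_G)+\{v^T(x-\mu_G)\}^3.$$
Then $\nabla m(\mu_G)=u$, whereas $v^Tb_G(m)=E\{v^T(X_G-\mu_G)\}^4/\|\Sigma_G\|\ge\|\Sigma_G\|$.

## 4. Estimation

The neighborhood in Theorem 3 can be selected without estimating $f$. From $p$, $s$ and $\epsilon$ alone, the proof constructs a spherical law $\lambda^\circ$ and a family of convex sets $K_A\subseteq B$. The index $A$ ranges over a ball of fixed dimension and of radius proportional to $\epsilon$. The set $G$ is $a+rK_A$, with $A$ chosen by matching moments.

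Given an independent sample $(X_i,Y_i)$, $i=1,\dots,n$, proceed as follows.

1. Take an $(\epsilon/n)$-net $\mathcal A_n$ of the index ball, of size polynomial in $n$. For $A\in\mathcal A_n$, let $\hat\nu_A$ be the empirical law of those $(X_i-a)/r$ that fall in $K_A$.
2. Choose $\hat A$ to minimize the largest difference between the moments of $\hat\nu_A$ and $\lambda^\circ$ of order at most $s$.
3. Let $\hat b$ be the least squares slope of $I(Y_i\le y)$ on $X_i$, over the observations in $a+rK_{\hat A}$. This is the sample version of $b_G(F_y)$.

**Theorem 5.** *Suppose that $f$ is positive and Lipschitz near $a$, and that $[F_y]_s<\infty$ near $a$, where $s\ge2$. Let $r=n^{-\gamma}$ with $0<\gamma<1/(p+2)$. Let $\epsilon=Lr$, where $L>0$ is a constant such that $\omega(a,r)\le Lr$ for small $r$. Then $\hat b\to\nabla F_y(a)$ in probability, and*
$$|Q_{\mathcal S}\hat b|=O_P\{r^s+(nr^{p+2})^{-1/2}\}.$$

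The second term is the usual sampling error of a local slope. Learning the shape therefore does not change the order of the error.

## 5. Discussion

The bias of local SIR depends on what the neighborhood may adapt to. Balls give order $r^2$ in general, and no fixed shape guarantees more than $r^4$. Convex sets adapted to a Lipschitz design give $r^s$. Sets adapted also to the central subspace give no bias.

These results concern the unweighted statistic. If $f$ is known and weights are allowed, weighting a ball by $1/f$ removes the bias directly. Theorem 5 shows that the higher order survives sampling, but it does not compete with the root-$n$ rates that refined procedures attain under their own conditions (Xia (2007); Ma and Zhu (2012)). We have not tracked the dependence of the constants on $p$ and $s$, or studied computation. Theorem 4 leaves open what very thin or nonconvex neighborhoods can achieve.

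## Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line. For a law $\nu$, write $\nu(\phi)=\int\phi\,d\nu$ and
$$b_\nu(\phi)=\operatorname{Var}_\nu(Z)^{-1}\operatorname{Cov}_\nu\{Z,\phi(Z)\}.$$
This is linear in $\phi$ and equals $\nabla\phi$ for affine $\phi$. If $\nu$ is the law of $(X_G-a)/r$, then $b_G(m)=r^{-1}b_\nu\{m(a+r\,\cdot)\}$. Let $\lambda$ be the uniform law on $B$.

We use two elementary facts. First, if $\nu$ is spherical and $\phi$ is a ridge function over $\mathcal T$, the reflection $z\mapsto P_{\mathcal T}z-Q_{\mathcal T}z$ shows that
$$b_\nu(\phi)\in\mathcal T.\tag{A.1}$$
Second, let the matrix $\Gamma$ have column space $\mathcal S$ and $d$th singular value $\sigma_d$. If $\mathcal T$ is spanned by the first $d$ eigenvectors of $\tilde\Gamma\tilde\Gamma^T$, then
$$\|P_{\mathcal T}-P_{\mathcal S}\|=\|Q_{\mathcal T}P_{\mathcal S}\|\le\|Q_{\mathcal T}\Gamma\|/\sigma_d\le2\|\tilde\Gamma-\Gamma\|/\sigma_d.\tag{A.2}$$
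The last step holds because $\|Q_{\mathcal T}\tilde\Gamma\|$ is the distance from $\tilde\Gamma$ to the matrices of rank at most $d$.

### A.1. Proof of Proposition 1

Put $q(z)=f(a+rz)/f(a)$ and $k=\dim\mathcal T^\perp\ge1$. Fix $u\in\mathcal T$ with $|u|<1$, and let $\rho=(1-|u|^2)^{1/2}$. We seek a ball $\{v\in\mathcal T^\perp:|v-\rho\tau|<\rho\alpha\}$ with two properties under the measure $q(u+v)\,dv$: its centroid is zero, and its mass is the volume of a $k$-dimensional ball of radius $\rho$.

Let $W$ be uniform on the unit ball of $\mathcal T^\perp$, and put $q_*=q(u+\rho\tau+\rho\alpha W)$. The two requirements read
$$\tau=-\alpha\,E(Wq_*)/Eq_*,\qquad\alpha=(Eq_*)^{-1/k}.$$
On the set $\{|\tau|\le2\epsilon,\ |\alpha-1|\le2\epsilon\}$, we have $|Eq_*-1|\le\epsilon$ and $|E(Wq_*)|\le\epsilon$. The right sides therefore map this set continuously into itself, and Brouwer's theorem gives a solution.

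The solution is unique. Suppose that two distinct balls $B_j=B(v_j,\rho_j)$ had the same mass and centroid. The function
$$l(v)=(|v-v_2|^2-\rho_2^2)-(|v-v_1|^2-\rho_1^2)$$
is affine, so $\int(1_{B_1}-1_{B_2})\,l\,q\,dv=0$. But $l>0$ on $B_1\setminus B_2$ and $l<0$ on $B_2\setminus B_1$, a contradiction.

Uniqueness and compactness make $(\tau,\alpha)$ continuous in $u$. Hence
$$G_0=\{u+v:|u|<1,\ |v-\rho\tau|<\rho\alpha\}$$
is open. Each section lies between the centered balls of radii $(1\pm4\epsilon)\rho$, so $(1-4\epsilon)B\subseteq G_0\subseteq(1+4\epsilon)B$. Set $G=a+rG_0$. The centroid and mass requirements give properties 2 and 3. ∎

### A.2. Proof of Theorem 1

Let $\nu$ be the law of $(X_G-a)/r$ for $G=G(a,r,\mathcal T)$. By Proposition 1, $\nu$ has mean zero, and its variance is block diagonal with respect to $\mathcal T\oplus\mathcal T^\perp$, with the same $\mathcal T$-block as that of $\lambda$. For a bounded ridge function $\phi$ over $\mathcal T$, we also have $\nu(z\phi)=\lambda(z\phi)\in\mathcal T$. Thus
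$$b_\nu(\phi)=b_\lambda(\phi).\tag{A.3}$$

Let $k(z)=(p+2)(1-|z|^2)_+/(2|B|)$, a probability density, and let $k_r=r^{-p}k(\cdot/r)$. Taking $\mathcal T=\mathcal S$ in (A.3) and differentiating under the integral sign, we obtain
$$b_{G(a,r,\mathcal S)}(F_y)=\frac{p+2}{r}\int zF_y(a+rz)\,\lambda(dz)=\nabla(F_y*k_r)(a).$$
Let $\mathcal U$ be the span of these vectors over all $y$ and all $(a,r)$ that satisfy $3r<r_0$ and the hypotheses of Proposition 1. By (A.1), $\mathcal U\subseteq\mathcal S$.

Let $x,x'\in\Omega$ be Lebesgue points of $F_y$ with $x-x'\perp\mathcal U$. The segment joining them is a compact subset of $\Omega$. For small $r$, Proposition 1 applies at all its points, so $F_y*k_r$ is constant along it. Letting $r\to0$ gives $F_y(x)=F_y(x')$.

Hence every $F_y$ is almost everywhere a function of $P_{\mathcal U}x$. This means that $Y$ is independent of $X$ given $P_{\mathcal U}X$, so $\mathcal U=\mathcal S$. Select a basis from the spanning vectors. The linearity condition is property 2 of Proposition 1. ∎

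### A.3. Proof of Theorem 2

Fix $i$ and drop it from the notation. For $|z|<2$, put
$$R(z)=\{m(a+rz)-m(a)\}/r-\nabla m(a)^Tz,\qquad w=\sup|\nabla R|.$$
Since $R(z)=R(P_{\mathcal S}z)$, the function $\phi=R-R\circ P_{\mathcal T}$ satisfies $|\phi|\le2w\|P_{\mathcal S}Q_{\mathcal T}\|$.

Let $b^*=\nabla m(a)+b_\lambda(R)$. This vector lies in $\mathcal S$, does not depend on $\mathcal T$, and tends to $\nabla m(a)$ as $r\to0$. By (A.3),
$$b_{G(a,r,\mathcal T)}(m)-b^*=b_\nu(\phi)-b_\lambda(\phi).$$
The law $\nu$ has density $q1_{G_0}/|B|$, so it is within $C\epsilon$ of $\lambda$ in total variation. For small $\epsilon$, the last display is therefore at most $C\epsilon w\|Q_{\mathcal T}P_{\mathcal S}\|$ in norm.

Apply (A.2) with $\Gamma=(b_1^*,\dots,b_M^*)$, whose $d$th singular value is bounded away from zero for small $r$. This gives
$$\|P_{\mathcal T_{j+1}}-P_{\mathcal S}\|\le\eta(r)\|Q_{\mathcal T_j}P_{\mathcal S}\|,\qquad\eta(r)=C\max_i\epsilon_iw_i.$$
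Both $\epsilon_i$ and $w_i$ tend to zero, and both are $O(r)$ in the Lipschitz case. Induction on $j$ completes the proof. ∎

### A.4. Proof of Proposition 2

*Part 1.* Put $z=x-a$ and $t=e_2/(1+a_2)$. The law of $X_G-a$ has density $1+t^Tz$ with respect to the uniform law on $G-a$. That uniform law has vanishing odd moments, and its fourth moments are $k=(p+2)/(p+4)$ times those of $N(0,V)$. Hence $\Sigma_G=V(I-tt^TV)$, and
$$\operatorname{Cov}(z,z_1^2)=V\{(k-1)V_{11}t+2k(Vt)_1e_1\}.$$
Inverting the rank-one perturbation gives
$$Q_{\mathcal S}b_G(z_1^2)=\frac{(k-1)V_{11}+2k(Vt)_1^2}{1-t^TVt}\,t.$$
Here $(Vt)_1^2\le V_{11}\,t^TVt$ and $t^TVt=O(\|G\|^2)$. Finally, $x_1+x_1^2-z_1^2$ is affine in $x_1$ and contributes no bias.

*Part 2.* For a small polynomial $W$ of degree at most three, let $H(W)=e_2^Tb_\nu(z_1^2)$, where $\nu$ has density proportional to $(1+W)1_K$. The function $H$ is analytic near zero.

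Let $Z$ be uniform on $K$, and put $l(z)=e_2^T\operatorname{Var}(Z)^{-1}(z-EZ)$. Let $R(z)$ be the residual from the affine least squares fit to $z_1^2$ on $K$. Differentiating the normal equations gives
$$H'(0)W=E\{l(Z)R(Z)W(Z)\}.$$
This vanishes for constant $W$ and is positive for the nonzero cubic $W=lR$. So $H'(0)W_j\ne0$ for some homogeneous $W_j$ of degree $j\in\{1,2,3\}$.

Take $f$ proportional to $1+W_j$ on a small cube. Then
$$e_2^Tb_{rK}(x_1^2)=rH(r^jW_j)=rH(0)+r^{j+1}H'(0)W_j+O(r^{2j+1}).$$
This has exact order $r$ or $r^{j+1}$, and $j+1\le4$. ∎

### A.5. Proofs of Theorem 3 and Corollary 1

Constants in the proof of Theorem 3 depend only on $p$ and $s$. Let $\Pi$ be the space of polynomials of degree at most $s$ in $p$ variables. For $\phi$ on $B$, let $\|\phi\|_s$ be $[\phi]_s$ plus the largest supremum norm of its derivatives of orders $0,\dots,s-1$. Let $\sigma$ be the uniform law on the unit sphere. We use two published results.

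*Spherical designs* (Bondarenko, Radchenko and Viazovska (2015, Theorem 1)). For every integer $\ell\ge1$, there are unit vectors $\theta_1,\dots,\theta_N$, with $c\ell^{p-1}\le N\le C\ell^{p-1}$ and mutual distances at least $c/\ell$, such that $N^{-1}\sum_iP(\theta_i)=\int P\,d\sigma$ for all polynomials $P$ of degree at most $\ell$. For $p=2$, a regular $(\ell+1)$-gon serves.

*Jackson's theorem on the ball* (Ragozin (1971)). Every $\phi$ is uniformly within $C\ell^{-s}\|\phi\|_s$ of a polynomial of degree at most $\ell$.

Spherical designs were also used by An (2026) to build polytopes with high-order isotropy. Here the body must in addition compensate for a nonuniform density.

**Step 1: a convex profile with adjustable moments.** For $u\in\mathbb R^{p-1}$, let
$$g_0(u)=1+|u|^2/4+e^{-|u|^2}/10.$$
Its Hessian is at least $0.3I$.

No nonzero polynomial $P(u,t)$ vanishes on an open piece of the graph $t=g_0(u)$. Otherwise, by analyticity, we would have $\sum_kP_k(u)e^{-k|u|^2}\equiv0$ for polynomials $P_k$ that are not all zero. The first nonzero $P_k$ would then tend to zero at infinity, which is impossible.

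Fix a smooth $\chi\ge0$, not identically zero, with compact support in $\{|u|<1\}$. For $R\in\Pi$, put $g^R(u)=g_0(u)+\chi(u)R(u,g_0(u))$, and associate with $R$ the linear functional
$$P\mapsto\int\!\!\int_{g_0(u)}^{g^R(u)}P(u,t)\,dt\,du,\qquad P\in\Pi.$$
This defines a smooth map from $\Pi$ to its dual that vanishes at zero. Its derivative at zero is the bilinear form $\int\chi\,R(u,g_0)P(u,g_0)\,du$, which is positive definite by the preceding paragraph.

By the inverse function theorem, every functional $\Lambda$ with $\|\Lambda\|\le c_1$ has a profile $g_\Lambda$ such that
$$\int\!\!\int_{g_0(u)}^{g_\Lambda(u)}P\,dt\,du=\Lambda(P)\quad(P\in\Pi),\qquad\sup|g_\Lambda-g_{\Lambda'}|\le C\|\Lambda-\Lambda'\|.\tag{A.4}$$
For $c_1$ small enough, $g_\Lambda$ is convex and $|g_\Lambda-g_0|\le1/10$. It equals $g_0$ for $|u|\ge1$.

**Step 2: placing the caps.** Let $\delta\le1/4$ be small; it is fixed in Step 4. Choose a design with $\ell$ of order $1/\delta$ and mutual distances at least $6\delta$. Then $N$ is of order $\delta^{1-p}$, and $\ell\ge2s$ for small $\delta$. Choose orthogonal matrices $O_i$ with $O_ie_p=\theta_i$, and define
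$$\Psi_i(u,t)=O_i(\delta u,\,1-\delta^2t),\qquad D_i(g)=B\cap\Psi_i\{(u,t):t\le g(u)\}.$$
The affine map $\Psi_i$ has Jacobian $\delta^{p+1}$, and $\Psi_i(u,t)\in B$ exactly when $|u|^2<2t-\delta^2t^2$.

On $D_i(g_\Lambda)$, we have $t\le1.2+|u|^2/4<1.2+t/2$, so $t<3$. Thus the cap lies in $\{z^T\theta_i>1-3\delta^2\}$ and in $B(\theta_i,3\delta)$. In particular, the caps are disjoint. Removing one cap at each $\theta_i$ leaves an intersection of open convex sets, which contains $(1-3\delta^2)B$.

For $|u|<1$, all profiles take values in $[0.9,1.45]$, where $2t-\delta^2t^2>1$. So the region between two profiles is mapped into $B$, and
$$\int_{D_i(g_\Lambda)}\phi-\int_{D_i(g_0)}\phi=\delta^{p+1}\int\!\!\int_{g_0(u)}^{g_\Lambda(u)}\phi\circ\Psi_i\,dt\,du.\tag{A.5}$$

Let $K=B\setminus\bigcup_iD_i(g_0)$. Write $\phi^\circ$ for the average of $\phi$ over the orthogonal group, and define the spherical law $\lambda^\circ$ by $\lambda^\circ(\phi)=|K|^{-1}\int_K\phi^\circ$.

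The caps $D_i(g_0)$ are congruent solids of revolution about the axes $\theta_i$. Let $P$ have degree at most $\ell$. By polar coordinates and the Funk–Hecke formula, the integral of $P$ over such a cap is a polynomial of degree at most $\ell$ in its axis. The $\sigma$-average of this polynomial is the integral of $P^\circ$ over one cap. The design property thus gives
$$\int_KP=\int_KP^\circ\qquad(\deg P\le\ell).\tag{A.6}$$
For general $\phi$, subtract its Jackson polynomial. Since $\int_B(\phi-\phi^\circ)=0$ for every $\phi$, and $|B\setminus K|\le C\delta^2$, we obtain
$$\Big|\int_K\phi-\int_K\phi^\circ\Big|\le C\delta^{s+2}\|\phi\|_s.\tag{A.7}$$

**Step 3: sharing a correction among the caps.** Let $J=\lfloor s/2\rfloor$, and let $\partial^jP(\theta)$ be the $j$th derivative of $\rho\mapsto P(\rho\theta)$ at $\rho=1$. Define
$$\langle A,P\rangle=\sum_{j=0}^J\int\partial^jA\;\partial^jP\,d\sigma,\qquad A,P\in\Pi.$$
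This is an inner product. Indeed, if $\langle P,P\rangle=0$, then each polynomial $\rho\mapsto P(\rho\theta)$ has zeros of order $J+1$ at both $1$ and $-1$. It vanishes because $2J+2>s$.

For $A\in\Pi$, put
$$\Lambda_i(P)=N^{-1}\sum_{j=0}^J\partial^jA(\theta_i)\,\partial^jP(\theta_i).$$
Since $\ell\ge2s$, we have $\sum_i\Lambda_i(P)=\langle A,P\rangle$. Define $\tilde\Lambda_i$ by $\tilde\Lambda_i(P\circ\Psi_i)=\delta^{-p-1}\Lambda_i(P)$. Because
$$\partial^jP(\theta_i)=(-\delta^2)^{-j}\,\partial_t^j(P\circ\Psi_i)(0,0),$$
its norm satisfies
$$\|\tilde\Lambda_i\|\le CN^{-1}\delta^{-p-1-2J}\|A\|\le C\delta^{-s-2}\|A\|.$$
For a small constant $c_2$ and $\|A\|\le c_2\delta^{s+2}$, we may therefore define the open convex set
$$K_A=B\setminus\bigcup_iD_i(g_{\tilde\Lambda_i}).$$
By (A.4) and (A.5),
$$\int_KP-\int_{K_A}P=\langle A,P\rangle\quad(P\in\Pi),\qquad|K_A\triangle K_{A'}|\le C\delta^{-s}\|A-A'\|.\tag{A.8}$$

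For general $\phi$, let $P_i$ be its Taylor polynomial of degree $s-1$ at $\theta_i$. On the $i$th cap, $|\phi-P_i|\le C\delta^s\|\phi\|_s$. Hence
$$\Big|\int_K\phi-\int_{K_A}\phi\Big|\le\sum_i|\Lambda_i(P_i)|+CN\delta^{p+1+s}\|\phi\|_s\le C\delta^{s+2}\|\phi\|_s.\tag{A.9}$$

**Step 4: compensating for the density.** Let $q(z)=f(a+rz)/\bar f$, so that $\int_B|q-1|\le|B|\epsilon$. Define $\Phi(A)\in\Pi$ by
$$\langle\Phi(A),P\rangle=\int_{K_A}P\,(q-1),\qquad P\in\Pi.$$
Then $\|\Phi(A)\|\le C_3\epsilon$, with $C_3$ independent of $\delta$. Fix $\delta$ by
$$c_2\delta^{s+2}=C_3\epsilon.$$
It is as small as required if $\epsilon_0$ is small.

The map $\Phi$ sends the ball $\|A\|\le C_3\epsilon$ into itself. It is continuous by (A.8) and the integrability of $q$. Let $A^*$ be a Brouwer fixed point. By (A.8) and (A.6),
$$\int_{K_{A^*}}Pq=\int_{K_{A^*}}P+\langle A^*,P\rangle=\int_KP=\int_KP^\circ,\qquad P\in\Pi.$$
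Let $\nu_A$ be the law with density proportional to $q1_{K_A}$. We have shown that
$$\nu_{A^*}(P)=\lambda^\circ(P),\qquad P\in\Pi.\tag{A.10}$$
Moreover, (A.7), (A.9) and the bound on $q-1$ give $|\int_{K_A}\phi q-\int_K\phi^\circ|\le C\epsilon\|\phi\|_s$. Applying this also to $\phi=1$ and normalizing, we get
$$|\nu_A(\phi)-\lambda^\circ(\phi)|\le C\epsilon\|\phi\|_s\qquad\text{whenever }\|A\|\le C_3\epsilon.\tag{A.11}$$

**Step 5: the bias.** Set $G=a+rK_{A^*}$. The stated inclusions follow from Step 2. By (A.10), $\nu_{A^*}$ and $\lambda^\circ$ have mean zero and a common variance $vI$, where $v\ge c$.

Write $\phi(z)=m(a+rz)=P(z)+r^sR(z)$, where $P$ is the Taylor polynomial of degree $s-1$ and $\|R\|_s\le C[m]_s$. The coordinates of $zP$ belong to $\Pi$, so (A.10) gives
$$b_G(m)-r^{-1}b_{\lambda^\circ}(\phi)=v^{-1}r^{s-1}\{\nu_{A^*}(zR)-\lambda^\circ(zR)\}.$$
By (A.11), the right side has norm at most $C[m]_s\epsilon r^{s-1}$. By (A.1), $b_{\lambda^\circ}(\phi)\in\mathcal T$. This proves (3.2).

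For the last assertion, subtract from $m$ its tangent plane at $a$. The remainder is bounded by $r\sup|\nabla m-\nabla m(a)|$, and its slope is at most $(rv)^{-1}$ times this bound. ∎

*Proof of Corollary 1.* Take $\epsilon=\max\{\omega(a,r),r\}$. This is $o(1)$ in case 1 and $O(r^\alpha)$ in case 2. For the final claim, apply (A.2) with $\tilde\Gamma=(b_{G_i}(m_i))_i$ and $\Gamma=P_{\mathcal S}\tilde\Gamma$. The latter converges to the matrix of gradients, which has rank $d$. ∎

### A.6. Proof of Theorem 4

We give a quantitative form of the characteristic function argument of Eaton (1986). Constants do not depend on $G$ or $r$. Write $\mu=\mu_G$ and $\Sigma=\Sigma_G$.

For small $r$, the ratio $f/f(a)$ lies in $[1/2,2]$ on $G$. The inscribed ball then gives $cr^2I\le\Sigma\le r^2I$. The concentric ball of radius $\kappa r/2$ has conditional probability at least $c$, so $\mu$ is at distance at least $c_1r$ from every supporting hyperplane of $G$. By convexity, $B(\mu,c_1r)\subseteq G$.

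Let $Z=\Sigma^{-1/2}(X_G-\mu)$. On $\{|z|<c_1\}$, its density is $wf(\mu+\Sigma^{1/2}z)$, with $c\le w\le C$. Put $v=\Sigma^{1/2}\nabla f(a)$, so that $|v|\ge cr$. Fix a nonzero smooth radial $\chi\ge0$ supported in $\{|z|<c_1\}$, and let $\phi(z)=\chi(z)\,v^Tz/|v|$. Since $\phi$ is odd, differentiability of $f$ at $a$ gives
$$E\phi(Z)=w\Big\{|v|\int z_1^2\chi+o(r)\Big\}\ge cr.\tag{A.12}$$

Let $Q_\xi$ be the projection onto $\xi^\perp$, and define
$$\Delta=\sup_{\xi\ne0}\,(1+|\xi|)^{-s}\,\big|Q_\xi E\{Z\cos(\xi^TZ)\}\big|.$$
The odd function $\xi\mapsto E\sin(\xi^TZ)$ has gradient $E\{Z\cos(\xi^TZ)\}$. Integrating along a semicircle from $-\xi$ to $\xi$ yields
$$|E\sin(\xi^TZ)|\le(\pi/2)\,|\xi|(1+|\xi|)^s\Delta.$$
By Fourier inversion, $\phi(z)=\int\sin(\xi^Tz)\tilde\phi(\xi)\,d\xi$, where $\tilde\phi$ is a rotation of a fixed Schwartz function. Hence $|E\phi(Z)|\le C\Delta$, and (A.12) gives $\Delta\ge cr$.

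Choose $\xi$ attaining at least half the supremum. Put $\zeta=\Sigma^{-1/2}\xi$, $\beta=\zeta/|\zeta|$, and
$$m_1(x)=A\cos\{\zeta^T(x-\mu)\},\qquad A=c_2r^s(1+|\xi|)^{-s}.$$
Since $|\zeta|\le C|\xi|/r$, the derivatives of $m_1$ of orders $0,\dots,s$ along $\beta$ are at most $1/4$ in absolute value when $c_2$ is small. Its slope is
$$b_G(m_1)=A\,\Sigma^{-1/2}E\{Z\cos(\xi^TZ)\}.$$
Thus $|b_G(m_1)|\le Cr^{s-1}$. Because $\Sigma^{-1/2}\ge r^{-1}I$, the distance from $b_G(m_1)$ to $\operatorname{span}(\zeta)$ is at least
$$Ar^{-1}\big|Q_\xi E\{Z\cos(\xi^TZ)\}\big|\ge cr^s.$$

Finally, fix a smooth compactly supported $\psi_0$ with $\psi_0(t)=t$ on $[-1,1]$, and set
$$\psi(\beta^Tx)=m_1(x)+c_3\psi_0\{\beta^T(x-a)\}.$$
For small $c_3$, the derivative bounds hold. The added term contributes exactly $c_3\beta$ to the slope, and $\mathcal S=\operatorname{span}(\beta)$. Both inequalities follow. ∎

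### A.7. Proof of Theorem 5

Put $k=nr^p$ and $\Delta_n=(\log n/k)^{1/2}$. Expand
$$\phi(z)=F_y(a+rz)=F_y(a)+r\nabla F_y(a)^Tz+r^2P(z)+r^sR(z).$$
Here $P$ has degree at most $s-1$ and bounded coefficients, with $P=0$ if $s=2$, and $\|R\|_s\le C$.

Every $K_A$ contains $B(0,1/2)$. So, with probability tending to one, all the sets $K_A$ contain at least $ck$ rescaled observations. Given their number, the observations in a fixed $K_A$ are independent with law $\nu_A$. Hoeffding's inequality and a union bound over $\mathcal A_n$ show that, with probability tending to one,
$$\max_{A\in\mathcal A_n}|\hat\nu_A(\varphi)-\nu_A(\varphi)|\le C\Delta_n$$
for every monomial $\varphi$ of degree at most $s$ and every coordinate $\varphi$ of $zR$. We work on these events.

By (A.8), some $A\in\mathcal A_n$ satisfies $|K_A\triangle K_{A^*}|\le C/n$. Since $q$ is bounded, (A.10) and the definition of $\hat A$ imply that the moments of $\hat\nu=\hat\nu_{\hat A}$ up to order $s$ are within $C\Delta_n$ of those of $\lambda^\circ$. By (A.11), we also have $|\hat\nu(zR)-\lambda^\circ(zR)|\le C(r+\Delta_n)$.

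For both $\nu=\hat\nu$ and $\nu=\lambda^\circ$,
$$r^{-1}b_\nu(\phi)=\nabla F_y(a)+r\,b_\nu(P)+r^{s-1}b_\nu(R).$$
The two values therefore differ by $O(r^s+r\Delta_n)$. The value for $\lambda^\circ$ lies in $\mathcal S$ and tends to $\nabla F_y(a)$.

The index $\hat A$ depends only on the predictors. Conditionally on them, $\hat b$ has mean $r^{-1}b_{\hat\nu}(\phi)$ and variance $O\{(kr^2)^{-1}\}$. Since $kr^2\to\infty$ and $r\Delta_n=o\{(kr^2)^{-1/2}\}$, both assertions follow. ∎
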